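Claude

*Autonomous unpublished manuscript*

# THE LAYERS OF THE DUALITY GAP IN SEMIDEFINITE PROGRAMMING

**ABSTRACT**

Nearly feasible solutions of a semidefinite program can undercut its optimal value, but only by growing without bound. We grade such solutions by an exponent $\alpha\in[0,1)$ that weighs growth against constraint violation, and obtain a subvalue of each order $\alpha$. Consider a pair of problems with $n\times n$ matrices and $m$ independent constraints, in which the primal and the dual are both feasible. We prove that the duality gap is the sum, over $0<\alpha<1$, of the gaps between the primal subvalue of order $\alpha$ and the dual subvalue of order $1-\alpha$. The nonzero terms are called layers. A positive gap has at most $\min\{m,\,n(n+1)/2-m\}-1$ layers. The number $m-1$ is attained with $n=2m$, and the largest number of layers for matrices of order $n$ is asymptotic to $n^2/4$. We also determine exactly which exponents can carry a layer. Finally, for feasible pairs without a complementary solution, the indicator of the self-dual embedding of Luo, Sturm and Zhang is positive precisely when there is a layer at $\alpha=1/2$.

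**KEY WORDS.** semidefinite programming, duality gap, subvalue, self-dual embedding, mediated set.

## 1 Introduction

A semidefinite program minimizes a linear function over the positive semidefinite matrices in an affine space. Its optimal value may be separated from that of the dual by a gap, even when both problems are feasible. The classical explanation, due to Duffin [3], is that the dual computes the *subvalue* of the primal: the best objective value along sequences whose constraint violation tends to zero.

Luo, Sturm and Zhang [7] studied how a gap shows up in a self-dual embedding. They attached an indicator $\theta$ to each weakly centered sequence, and proved that $\theta>0$ rules out strong duality. The converse fails. Their Examples 5 and 9 both have a gap of one, but $\theta=1$ in the first and $\theta=0$ in the second. This suggests that gaps come in different kinds, and that a single gap may be made up of several parts. What are these parts, and how many of them can one gap have?

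The closest earlier work is that of Tsuchiya, Lourenço, Muramatsu and Okuno [15, 16]. They perturb the primal and the dual in a fixed proportion, and show that the perturbed value converges to a point between the two optimal values. These limits fill the gap if both problems have singularity degree one, but not in general. In our terms, such perturbations concern the single exponent $1/2$. Pataki [9] notes that one constraint cannot produce a gap, and gives a normal form for gaps with two constraints. De Klerk, Roos and Terlaky [2] and Permenter, Friberg and Andersen [10] treat gaps by combining the embedding with extended duals and with facial reduction, respectively. Fractional powers of the constraint violation appear in the error bounds of Sturm [14], and Sremac, Woerdeman and Wolkowicz [13] study the different rates of the eigenvalues along a regularizing path. We know of no earlier count of the parts of a gap.

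We obtain three groups of results for pairs that are feasible on both sides. First, we interpolate between the subvalue and the optimal value by a function $p(\alpha)$. It is a step function, and each of its jumps is a duality gap between two subvalues. Second, and mainly, we count and locate the jumps. With $N=n(n+1)/2$, we show that

- a positive gap has at most $\min\{m,N-m\}-1$ jumps,
- there are pairs with $m-1$ jumps for each $m\ge2$, and pairs of order $n$ with $n^2/4-O(n^{3/2})$ jumps,
- the possible locations are the fractions with denominator at most $2^{\min\{n-2,\,m-1\}}$.

These bounds do not follow from convexity alone: over a general cone in $\Re^4$, the function $p$ may have infinitely many jumps or increase continuously. Third, we show that $\theta$ detects the jump at $1/2$ and no other.

Section 2 introduces the subvalues. The decomposition and the upper bounds are derived in Section 3, and Section 4 constructs gaps with many layers. Section 5 returns to the embedding, and Section 6 lists what remains open.

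**Notation.** We write $\mathcal S$ for the space of symmetric $n\times n$ matrices, with inner product $X\bullet Y=\operatorname{tr}XY$ and Frobenius norm $\|X\|$. Its dimension is $N$. One-sided limits of a function are written $p(\alpha-)$ and $p(\alpha+)$.

## 2 Terminology and Preliminaries

Let $B,C\in\mathcal S$, and let $\mathcal A\subseteq\mathcal S$ be a linear subspace of codimension $m$. We study the pair

$$
\begin{array}{ll}
(P)\quad & p^*=\inf\{C\bullet X\mid X\in B+\mathcal A,\ X\succeq0\},\\[2pt]
(D)\quad & d^*=\inf\{B\bullet S\mid S\in C+\mathcal A^\perp,\ S\succeq0\}.
\end{array}
$$

The standard form of [7] has $B=C$.

**Assumption 1** *Both (P) and (D) are feasible.*

This assumption is in force throughout. The *duality gap* $p^*+d^*-B\bullet C$ is then finite and nonnegative. It vanishes if one of the problems is *strongly feasible*, that is, has a positive definite feasible solution [7, Theorem 3].

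Let $\rho(X)$ denote the distance from $X$ to $B+\mathcal A$.

**Definition 1** *Let $0\le\alpha<1$. A sequence $X_k\succeq0$ is of* order $\alpha$ *for (P) if*

$$\rho(X_k)^{1-\alpha}\,(1+\|X_k\|)^{\alpha}\to0 .$$

*The* subvalue of order $\alpha$, *written $p(\alpha)$, is the infimum of $\liminf_k C\bullet X_k$ over these sequences. The subvalue $d(\alpha)$ of (D) is defined in the same way.*

Thus $p(0)$ is Duffin's subvalue. A sequence of order $\alpha$ is also of every smaller order, so $p$ is nondecreasing. Moreover, $p(\alpha)\le p^*$.

**Definition 2** *For $0<\alpha<1$, let*

$$\Delta(\alpha):=p(\alpha)+d(1-\alpha)-B\bullet C .$$

*The pair has a* layer *at $\alpha$ if $\Delta(\alpha)\ne0$.*

Replacing $B$ by another point of $B+\mathcal A$ shifts $d^*$, $d(\alpha)$ and $B\bullet C$ by a common constant. The corresponding statement holds for $C$. In the proofs of Section 3 we may therefore assume that

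$$B\succeq0,\qquad C\succeq0. \tag{1}$$

It is convenient to measure violation and growth on one scale. Given a sequence of order $\alpha>0$, put $R_k=1+\|X_k\|$, choose positive $\epsilon_k\ge\rho(X_k)$ with $\epsilon_k^{1-\alpha}R_k^\alpha\to0$, and let $t_k=R_k/\epsilon_k$. Then $t_k\to\infty$ and

$$\rho(X_k)=o(t_k^{-\alpha}),\qquad \|X_k\|=o(t_k^{1-\alpha}). \tag{2}$$

We will also meet the weaker condition

$$\rho(X_k)=O(t_k^{-\alpha}),\qquad \|X_k\|=O(t_k^{1-\alpha}),\qquad t_k\to\infty. \tag{3}$$

A positive semidefinite sequence that satisfies (3), even up to powers of $\log t_k$, is of every order below $\alpha$.

The next lemma is a special case of a theorem of Miller [8] on the real field with power functions.

**Lemma 1** *Let $\phi$ be a semialgebraic function of two variables, and let $a,b\in\Re$ be such that $\phi(t^a,t^b)$ is defined for large $t$. Then $\phi(t^a,t^b)$ either vanishes for large $t$, or is asymptotic to $ct^w$ for some $c\neq0$ and $w\in\Re$.*

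**Lemma 2** *The functions $p$ and $d$ are right continuous, with $p(1-)=p^*$ and $d(1-)=d^*$.*

**Proof:**

Fix $\gamma<p^*$. Let $J$ be the set of orders of sequences in $\{X\succeq0\mid C\bullet X\le\gamma\}$. If $J\ne\emptyset$, then

$$\phi(R):=\min\{\rho(X)\mid X\succeq0,\ C\bullet X\le\gamma,\ 1+\|X\|\le R\}$$

is defined for large $R$. It is positive, nonincreasing and semialgebraic, so $\phi(R)\sim cR^{-r}$ with $r\ge0$. Any sequence in question must satisfy $\|X_k\|\to\infty$. Hence $\alpha\in J$ if and only if $r(1-\alpha)>\alpha$.

In all cases, then, $J=[0,a)$ with $a<1$. It follows that $p(\alpha)\ge\gamma$ for $\alpha$ near $1$. It also follows that $p(\alpha)<\gamma$ implies $p(\alpha')\le\gamma$ for some $\alpha'>\alpha$. This proves the claims for $p$, and those for $d$ follow by symmetry. □

In the examples, several matrix variables and nonnegative scalars are understood as diagonal blocks of one matrix, whose other entries are unconstrained. Adding unconstrained rows and columns does not change $p$. Up to constant factors, $\rho$ is the norm of the violation of the listed equations.

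## 3 Decomposition of the Duality Gap

We will express $p(\alpha)$ as the optimal value of a semidefinite program that is determined by two subspaces. These subspaces are monotone in $\alpha$, so that layers can be counted by dimensions.

### 3.1 Scaling lemmas

Fix $0<\alpha<1$. For $t\ge1$, put $\epsilon=t^{-\alpha}$ and $\eta=t^{\alpha-1}$. By (1), the pair with data $B+\epsilon I$ and $C+\eta I$ is strongly feasible on both sides. It therefore has a central path [6]. In particular, there are unique positive definite matrices

$$X(t)\in B+\epsilon I+\mathcal A,\qquad S(t)\in C+\eta I+\mathcal A^\perp,\qquad X(t)S(t)=I .$$

They are semialgebraic functions of $(\epsilon,\eta)$, so Lemma 1 applies to their entries and quadratic forms. Orthogonality of $\mathcal A$ and $\mathcal A^\perp$ gives

$$C\bullet X(t)+\eta\operatorname{tr}X(t)+B\bullet S(t)+\epsilon\operatorname{tr}S(t)=n+(B+\epsilon I)\bullet(C+\eta I). \tag{4}$$

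The four terms on the left are nonnegative, and hence bounded.

Next we compare with an arbitrary $Z\succeq0$, in the manner of Güler and Ye [4]. Choose $E$ with $Z\in B+E+\mathcal A$ and $\|E\|=\rho(Z)$. Then

$$Z\bullet S(t)=(C+\eta I)\bullet Z+(B+E)\bullet(S(t)-C-\eta I).$$

By (1) and (4), there is a constant $M$, independent of $Z$ and $t$, such that

$$Z\bullet S(t)\le C\bullet Z+M\bigl(1+t^\alpha\rho(Z)+t^{\alpha-1}\|Z\|\bigr). \tag{5}$$

Block rescaling of the central path is a familiar device under strict complementarity, see Halická [5]. In our setting a fixed basis also suffices.

**Lemma 3** *There are an orthonormal basis of $\Re^n$ and weights $w_1,\dots,w_n\in[-\alpha,1-\alpha]$ such that, in this basis and with $D_t:=\operatorname{diag}(t^{w_i/2})$,*

$$D_t^{-1}X(t)D_t^{-1}\to\bar X\succ0\qquad(t\to\infty).$$

**Proof:**

For $u\neq0$, Lemma 1 gives $u^{\rm T}X(t)u\sim c\,t^{w(u)}$ with $c>0$. Since $\sqrt{u^{\rm T}X(t)u}$ is a norm, the sets $\{u\mid w(u)\le\gamma\}\cup\{0\}$ form a chain of subspaces. Choose an orthonormal basis $e_1,\dots,e_n$ adapted to this chain, and put $w_i=w(e_i)$. Then $w(u)=\max\{w_i\mid u_i\ne0\}$.

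The scaled matrix has a bounded diagonal, so by Lemma 1 it converges to some $\bar X\succeq0$. By (4) and (5), the trace of $X(t)^{-1}X(2t)$ is bounded. Thus $X(2t)\preceq cX(t)$ for a constant $c$. Scaling and passing to the limit, we obtain

$$D_2\bar XD_2\preceq c\bar X .$$

The kernel of $\bar X$ is therefore invariant under $D_2$. If it were nonzero, it would contain an eigenvector $u$ of $D_2$. Such a vector is supported on indices of a single weight $w$. We would get $u^{\rm T}X(t)u=o(t^w)$, although $w(u)=w$. Hence $\bar X\succ0$.

The range of the weights follows from the bounds on the two traces in (4). □

We work in this basis from now on. Since $D_tS(t)D_t\to\bar X^{-1}$, the same basis serves (D) at the order $1-\alpha$, with weights $-w_i$.

Give the entry $(i,j)$ the *degree* $(w_i+w_j)/2$, and let $H^{[\gamma]}$ be the part of degree $\gamma$ of a matrix $H$. Entries of degree zero are of two types. The *core* consists of those with $w_i=w_j=0$, and $H^\circ$ denotes the core part of $H$. The entries with $w_i=-w_j\neq0$ are called *mixed*. Define

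$$
\begin{aligned}
\mathcal U_\alpha&:=\{H\in\mathcal S\mid\text{all entries of negative degree vanish}\},\\
\mathcal V_\alpha&:=\{H\in\mathcal U_\alpha\mid\text{all mixed entries vanish}\},\\
\mathcal W_\alpha&:=\operatorname{span}\{e_i\mid w_i\le0\}.
\end{aligned}
$$

By Lemma 3, $H\in\mathcal U_\alpha$ if and only if $\pm H\preceq cX(t)$ for some $c$ and all large $t$. Likewise, $u\in\mathcal W_\alpha$ if and only if $u^{\rm T}X(t)u$ is bounded. For $H\in\mathcal U_\alpha$, the condition $H^\circ\succeq0$ says that $H$ is positive semidefinite on $\mathcal W_\alpha$.

If $Z\succeq0$ and $Z\bullet S(t)$ is bounded, then $z_{ii}=0$ whenever $w_i<0$. Consequently,

$$Z\succeq0,\quad Z\bullet S(t)=O(1)\quad\Longrightarrow\quad Z\in\mathcal V_\alpha. \tag{6}$$

In particular, $B$ is supported on the indices with $w_i\ge0$, and $B\in\mathcal V_\alpha$. Symmetrically, $C$ is supported on the indices with $w_i\le0$. Hence $C\bullet H=C^\circ\bullet H^\circ$ for every $H\in\mathcal U_\alpha$.

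**Lemma 4** *Let $X_k\succeq0$ satisfy (3), with $C\bullet X_k$ bounded. Then $D_{t_k}^{-1}X_kD_{t_k}^{-1}$ is bounded. If it converges to $Y$ along a subsequence, then*

- *there is $X\in(B+\mathcal A)\cap\mathcal U_\alpha$ with $X^{[0]}=Y^{[0]}$, and $C\bullet X_k\to C\bullet X$ along the subsequence;*
- *if (2) holds, then $Y=Y^\circ$, and so $X\in\mathcal V_\alpha$.*

**Proof:**

By (5), the numbers $X_k\bullet S(t_k)$ are bounded. Since $D_tS(t)D_t\to\bar X^{-1}\succ0$, the scaled sequence is bounded.

Project onto the entries of degree at most zero. Along the subsequence, the projection of $X_k$ tends to $Y^{[0]}$. The projection of $B+\mathcal A$ is closed and $\rho(X_k)\to0$, so $Y^{[0]}$ is the projection of some $X\in B+\mathcal A$. As $C$ has no entries of positive degree, the first claim follows.

Now assume (2), and apply (5) with $t=\sigma t_k$ for a fixed $\sigma>0$. In the limit,

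$$Y\bullet D_\sigma^{-1}\bar X^{-1}D_\sigma^{-1}\le C\bullet X+M .$$

Thus $\sum_i y_{ii}\sigma^{-w_i}$ is bounded over all $\sigma>0$. This forces $y_{ii}=0$ whenever $w_i\ne0$. □

**Lemma 5** *If $0<\alpha<\alpha'<1$, then $\mathcal U_{\alpha'}\subseteq\mathcal V_\alpha$ and $\mathcal W_\alpha\subseteq\mathcal W_{\alpha'}$.*

**Proof:**

Let $X'(t)$ be the curve that belongs to $\alpha'$, and keep the basis and the scaling of $\alpha$. By (4), the matrices $X'(t_k)$ satisfy (2) for any $t_k\to\infty$, and their objective values are bounded. By Lemma 4, $D_t^{-1}X'(t)D_t^{-1}$ is bounded, and it has a limit point $Y=Y^\circ$.

If $u\in\mathcal W_\alpha$, then $D_tu$ is bounded, and hence so is $u^{\rm T}X'(t)u$. Thus $u\in\mathcal W_{\alpha'}$.

If $H\in\mathcal U_{\alpha'}$, then $\pm H\preceq cX'(t)$ for large $t$. Hence $D_t^{-1}HD_t^{-1}$ is bounded, which means $H\in\mathcal U_\alpha$. In the limit $\pm H^{[0]}\preceq cY$, so $H^{[0]}$ is supported on the core. □

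### 3.2 Duality theorems

Put $q(\alpha):=B\bullet C-d(1-\alpha)$, so that $\Delta=p-q$. The following theorem shows that $p$ and $q$ differ only in the treatment of the mixed entries. The reduced problems resemble those of facial reduction [1], but here both sides are reduced.

**Theorem 1** *For $0<\alpha<1$,*

$$p(\alpha)=\inf\{C\bullet X\mid X\in(B+\mathcal A)\cap\mathcal V_\alpha,\ X\succeq0\text{ on }\mathcal W_\alpha\}, \tag{7}$$

$$q(\alpha)=\inf\{C\bullet X\mid X\in(B+\mathcal A)\cap\mathcal U_\alpha,\ X\succeq0\text{ on }\mathcal W_\alpha\}. \tag{8}$$

*Moreover, every sequence $X_k\succeq0$ with property (3) satisfies $\liminf_k C\bullet X_k\ge q(\alpha)$.*

**Proof:**

Lemma 4 and (2) give "$\ge$" in (7). For the reverse inequality, let $X$ be feasible in (7), let $0<\delta<1$, and put

$$Z=(1-\delta)X+\delta X(t).$$

Then $D_t^{-1}ZD_t^{-1}\to(1-\delta)X^\circ+\delta\bar X\succ0$. For large $t$ we therefore have $Z\succ0$ and

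$$\rho(Z)\le c\,\delta t^{-\alpha},\qquad 1+\|Z\|\le c\,\delta t^{1-\alpha},\qquad C\bullet Z\le C\bullet X+c\,\delta,$$

where $c$ does not depend on $\delta$. Letting $\delta\to0$, with $t$ large enough for each $\delta$, yields a sequence of order $\alpha$. This proves (7).

Let $\mathcal S^\circ$ be the space of matrices supported on the core, and let $\mathcal L=\{H^\circ\mid H\in\mathcal A\cap\mathcal U_\alpha\}$. The right-hand side of (8) equals

$$\inf\{C^\circ\bullet Y\mid Y\in B^\circ+\mathcal L,\ Y\succeq0\}. \tag{9}$$

Lemma 4, applied to $X(t)$, shows that $\bar X^\circ$ is feasible in (9). So (9) is strongly feasible as a problem in $\mathcal S^\circ$. The orthogonal complement of $\mathcal L$ in $\mathcal S^\circ$ is

$$\mathcal L'=\mathcal S^\circ\cap(\mathcal A^\perp+\mathcal U_\alpha^\perp)=\{G^\circ\mid G\in\mathcal A^\perp\cap(\mathcal S^\circ+\mathcal U_\alpha^\perp)\}.$$

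The space $\mathcal S^\circ+\mathcal U_\alpha^\perp$ is the counterpart of $\mathcal V_\alpha$ for (D) at the order $1-\alpha$. The dual version of (7) thus reads

$$d(1-\alpha)=\inf\{B^\circ\bullet Y\mid Y\in C^\circ+\mathcal L',\ Y\succeq0\}.$$

This is the dual of (9), and $C^\circ$ is feasible for it. By strong duality, the two values add up to $B^\circ\bullet C^\circ=B\bullet C$. (If the core is empty, all three numbers are zero.) This proves (8). The last claim follows from (8) and Lemma 4. □

**Theorem 2 (Decomposition of the gap)** *The function $p$ is a right continuous step function with finitely many steps, and*

$$\Delta(\alpha)=p(\alpha)-p(\alpha-)\ge0,\qquad\sum_{0<\alpha<1}\Delta(\alpha)=p^*+d^*-B\bullet C .$$

**Proof:**

By Lemma 5, the subspaces $\mathcal V_\alpha$ and $\mathcal W_\alpha$ are monotone in $\alpha$. They take finitely many values, and by (7) so does $p$. Lemma 5 and Theorem 1 also give

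$$q(\alpha)\le p(\alpha)\le q(\alpha')\qquad\text{for }0<\alpha<\alpha'<1 .$$

By Lemma 2, $p$ is right continuous and $q$ is left continuous. Hence $p(\alpha-)=q(\alpha)$. The jumps of $p$ add up to $p(1-)-p(0+)$. Finally, Lemma 2 gives $p(1-)=p^*$ and $p(0+)=q(0+)=B\bullet C-d^*$. □

We now come to the main bound.

**Theorem 3 (Number of layers)** *A pair with a positive duality gap has at most*

$$\min\{m,\,N-m\}-1$$

*layers.*

**Proof:**

Let $\alpha_1<\dots<\alpha_r$ carry the layers. Since $B\in\mathcal V_\alpha$, the problems (7) and (8) coincide unless

$$\mathcal A\cap\mathcal V_\alpha\ne\mathcal A\cap\mathcal U_\alpha . \tag{10}$$

Lemma 5 therefore gives the chain

$$\mathcal A\cap\mathcal U_{\alpha_1}\supsetneq\mathcal A\cap\mathcal V_{\alpha_1}\supseteq\mathcal A\cap\mathcal U_{\alpha_2}\supsetneq\dots\supsetneq\mathcal A\cap\mathcal V_{\alpha_r}.$$

As the gap is positive, (D) is not strongly feasible. Separating $C+\mathcal A^\perp$ from the positive definite matrices yields a nonzero $Z\in\mathcal A$ with $Z\succeq0$. Then $Z\bullet S(t)=Z\bullet(C+\eta I)$ is bounded, so by (6) the last space in the chain is nonzero. Hence $r\le\dim\mathcal A-1=N-m-1$.

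Exchanging (P) and (D) moves the layers to the points $1-\alpha_i$ and replaces $\mathcal A$ by $\mathcal A^\perp$. Hence also $r\le m-1$. □

The same steps govern regularization. Let $v(\epsilon,\eta)$ be the primal optimal value for the data $B+\epsilon I$ and $C+\eta I$, as in [15]. Take $\epsilon$ and $\eta$ to be fixed positive multiples of $t^{-\alpha}$ and $t^{\alpha-1}$. An optimal pair satisfies (4) with $n$ replaced by $0$, so the last claim of Theorem 1 applies to both of its members. Consequently, all limit points of $v$ lie in $[p(\alpha-),p(\alpha)]$. Apart from the exponents counted in Theorem 3, the regularized value converges to $p(\alpha)$.

### 3.3 Location of the layers

A finite set $\Lambda\subset[0,1]$ containing $0$ and $1$ is called *mediated* if each of its other elements is the midpoint of two distinct elements of $\Lambda$. The notion goes back to Reznick [11]. We use the following result of Wang [17, Theorem 11 and Corollary 21].

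**Lemma 6** *The elements of a mediated set are rational. For coprime integers $0<a<b$, the smallest mediated set containing $a/b$ has $\lceil\log_2b\rceil+2$ elements.*

**Theorem 4** *Let $n\ge3$, $m\ge2$ and $0<\alpha<1$. Some feasible pair of order $n$ with at most $m$ constraints has a layer at $\alpha$ if and only if $\alpha$ is a fraction with denominator at most $2^{\min\{n-2,\,m-1\}}$.*

**Proof:**

Suppose that there is a layer at $\alpha$, and let $\Lambda=\{w_i+\alpha\mid 1\le i\le n\}\subset[0,1]$. By Theorem 1, the core is nonempty and there is a mixed entry. Thus $\alpha$ belongs to $\Lambda$ and is the midpoint of two distinct elements of $\Lambda$.

Let $\gamma\notin\{0,-\alpha\}$ be a weight. The scaled limits of $B$ and $\epsilon I$ have degrees $0$ and $-\alpha$. Hence the part of degree at most $\gamma$ of

$$t^{-\gamma}\bigl(X(t)-B-\epsilon I\bigr)\in\mathcal A$$

tends to $\bar X^{[\gamma]}$. Projections of $\mathcal A$ are closed, so there is a matrix

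$$H_\gamma=\bar X^{[\gamma]}+(\text{entries of higher degree})\in\mathcal A .$$

Symmetrically, for each weight $\gamma\notin\{0,1-\alpha\}$ there is a matrix

$$G_\gamma=(\bar X^{-1})^{[\gamma]}+(\text{entries of lower degree})\in\mathcal A^\perp .$$

When both exist, $0=H_\gamma\bullet G_\gamma=\bar X^{[\gamma]}\bullet(\bar X^{-1})^{[\gamma]}$. If $\gamma$ were not the midpoint of two distinct weights, this would be the inner product of two positive definite blocks, which is impossible.

So every element of $\Lambda\setminus\{0,1\}$ is such a midpoint. In particular, the extreme elements of $\Lambda$ are $0$ and $1$, and $\Lambda$ is mediated. Clearly $|\Lambda|\le n$. The dual version of (10) supplies a matrix $G_0\in\mathcal A^\perp$ whose highest degree is zero. The matrices $G_\gamma$ for the weights $\gamma\ne1-\alpha$ have distinct highest degrees, so they are linearly independent. Hence $|\Lambda|\le m+1$, and Lemma 6 bounds the denominator.

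Conversely, let $\Lambda\ni\alpha$ be mediated with $|\Lambda|\le\min\{n,m+1\}$. For $\lambda\in\Lambda\setminus\{0,1\}$, choose distinct $\lambda^-,\lambda^+\in\Lambda$ with midpoint $\lambda$. Index a matrix $X\succeq0$ by $\Lambda$, and minimize $x_{\alpha\alpha}$ subject to the $|\Lambda|-1$ equations

$$x_{00}=0,\qquad x_{\alpha\alpha}+x_{\alpha^-\alpha^+}=1,\qquad x_{\lambda\lambda}=x_{\lambda^-\lambda^+}\quad(\lambda\ne0,\alpha,1). \tag{11}$$

The matrix whose only nonzero entry is $x_{\alpha\alpha}=1$ is feasible, and $C\succeq0$, so Assumption 1 holds. The rank one matrices $x_{\lambda\mu}=\frac12t^{(\lambda+\mu)/2-\alpha}$ satisfy (3). Hence $p(\alpha-)\le1/2$.

Suppose that $p(\alpha)<1$. Then some sequence of order $\alpha$ has $x_{\alpha\alpha}$ bounded above by a constant less than one, so that $x_{\alpha^-\alpha^+}$ stays away from zero. With $\epsilon_k$ and $R_k$ as in Section 2, put $y_\alpha=1$, and $y_\lambda=x_{\lambda\lambda}+\epsilon_k$ for $\lambda\neq\alpha$. By (11) and semidefiniteness, for large $k$,

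$$y_\lambda\le c\sqrt{y_{\lambda^-}y_{\lambda^+}}\qquad(\lambda\ne0,1),$$

with $c$ independent of $k$. For a sufficiently large constant $c'$, the function

$$\psi(\lambda)=\log y_\lambda-(1-\lambda)\log y_0-\lambda\log y_1+c'\lambda^2$$

thus satisfies $2\psi(\lambda)<\psi(\lambda^-)+\psi(\lambda^+)$. Its maximum is attained at $0$ or $1$, so $\psi(\alpha)\le c'$. This gives

$$e^{-c'}\le y_0^{1-\alpha}y_1^\alpha=O(\epsilon_k^{1-\alpha}R_k^\alpha)\to0,$$

a contradiction. Hence $p(\alpha)=p^*=1$, and there is a layer at $\alpha$. □

Up to a permutation and a diagonal congruence, Examples 5 and 9 of [7] are instances of (11). The first has $\Lambda=\{0,\frac12,1\}$ and $\alpha=\frac12$. The second has $\Lambda=\{0,\frac14,\frac12,1\}$ and $\alpha=\frac14$.

## 4 Gaps with Many Layers

### 4.1 A given number of constraints

The first example uses a chain of square roots, a device familiar from Ramana [12] and Sturm [14].

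**Example 1 ($m-1$ layers)** *Let $m\ge2$. Over matrices $X\succeq0$ indexed by $0,\dots,m$ and scalars $y_1,\dots,y_{m-1}\ge0$, minimize $\sum_jy_j$ subject to*

$$x_{mm}=0,\qquad y_j=1+x_{jj}-x_{j-1,m}\quad(1\le j<m).$$

*This problem has order $2m$ and $m$ constraints. It has a layer at each of $2^{-1},\dots,2^{-(m-1)}$.*

Assumption 1 holds, since $X=0$, $y_j=1$ is feasible and $C\succeq0$. Let $\alpha\in(0,1)$ differ from all $2^{-j}$. Along a sequence with property (2) and bounded objective, induction on $j$ gives

$$x_{j-1,m}=O(t^{-\alpha/2}+t^{2^{-j}-\alpha}),\qquad x_{jj}=O(1+t^{2^{-j}-\alpha}).$$

Hence $\liminf y_j\ge1$ whenever $2^{-j}<\alpha$.

In the other direction, take $x_{jj}=t^{2^{-j}-\alpha}$ for $j<m$, and $x_{mm}=t^{-\alpha}\log t$. For $1\le j<m$ with $2^{-j}>\alpha$, put $x_{j-1,m}=1+x_{jj}$. Let the other off-diagonal entries vanish, and define $y$ by the equations. Scaled to unit diagonal, $X$ tends to $I$, so $X\succ0$ for large $t$. Condition (3) holds up to a logarithm.

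Together these estimates give

$$p(\alpha-)\le\#\{1\le j<m\mid2^{-j}<\alpha\}\le p(\alpha).$$

Since $p$ is a step function, it jumps by one at each $2^{-j}$.

For other cones, the number of constraints puts no restriction on $p$. Definition 1 applies to them without change.

**Example 2 (A cone in $\Re^4$)** *Let $\pi$ be any probability measure on $(0,1)$. Minimize $x$ subject to $v=0$ and $w=1$ over the closed convex cone*

$$\Bigl\{(x,u,v,w)\ \Big|\ u,v,w\ge0,\ \ |x|\le\int\min\{w,\,u^\gamma v^{1-\gamma}\}\,d\pi(\gamma)\Bigr\}.$$

*Then $p(\alpha)=-\pi\bigl((\alpha,1)\bigr)$ for $0<\alpha<1$.*

The dual is feasible because $x+w\ge0$ on the cone. Along a sequence of order $\alpha$, the integrand tends to zero for $\gamma\le\alpha$. For the sequence with $u=t^{1-\alpha}/\log t$, $v=t^{-\alpha}$ and $w=1$, it tends to one for $\gamma>\alpha$. The formula follows by dominated convergence.

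### 4.2 A given matrix order

By Theorem 3, a pair of order $n$ has fewer than $N/2$ layers. To approach this bound, nearly every dimension of both $\mathcal A$ and $\mathcal A^\perp$ has to produce a layer of its own. This turns out to be possible.

**Theorem 5** *Let $L(n)$ be the largest number of layers of a feasible pair of order $n\ge3$. Then*

$$\frac{n^2}4-O(n^{3/2})\ \le\ L(n)\ \le\ \frac{n(n+1)}4-1 .$$

**Proof:**

Only the lower bound remains to be shown. In the problem below, the diagonal entries become unbounded one after another as $\alpha$ decreases. Between two such events, the entries of one row are released one at a time, and each release improves the objective.

*The problem.* Let $h$ be a large integer and put $f_j=\lfloor(h+j)/2\rfloor-1$. The variables are a matrix $X\succeq0$ indexed by $0,\dots,h+2$, and vectors $z=(z_1,\dots,z_{h-1})$ and $g=(g_2,\dots,g_{h-1})$. We minimize $-\sum_jg_j$ subject to $\|z\|^2\le1$, $\|g\|^2\le h$ and

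$$
\begin{array}{lll}
\text{(a)}& x_{jj}=0, & h\le j\le h+2,\\
\text{(b)}& x_{jj}=z_j+x_{j-1,h}, & 1\le j<h,\\
\text{(c)}& x_{jj}=x_{j-1,j+1}+x_{2j-h,\,h+1},\quad & h/2\le j<h,\\
\text{(d)}& g_j=x_{j-2,\,h+2}, & 2\le j<h,\\
\text{(e)}& x_{j,j+s}=g_j+x_{j-1,\,h-s}, & 2\le j<h,\ \ 3\le s\le f_j-j .
\end{array}
$$

Since $2f_j+2\le h+j$, the indices in (e) satisfy

$$h-s\ge f_j+2 . \tag{12}$$

To express a bound $r$ on the norm of a vector, place its components among the entries of a square matrix $G$ of order $\lceil\sqrt h\rceil$, and require

$$\begin{bmatrix}I&G\\G^{\rm T}&Q\end{bmatrix}\succeq0,\qquad\operatorname{tr}Q=r^2 .$$

We obtain a semidefinite program of order $h+3+4\lceil\sqrt h\rceil$. It is feasible, with $X$, $z$ and $g$ all zero. The block containing $g$ has constant trace. Adding a large multiple of this trace to the objective makes the objective matrix positive semidefinite, so the dual is feasible as well.

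*The intervals.* Fix integers $i\ge2$ and $\nu$ with $3\le\nu\le f_i-i$. Write $f=f_i$ and $u=h-f$. By (12), $f-i\le u-2$. The numbers

$$\alpha_{i,s}=\frac{2^{1-i}u}{2u-s}\qquad(0\le s\le u)$$

increase from $2^{-i}$ to $2^{1-i}$. Let $\alpha_{i,\nu}<\alpha<\alpha_{i,\nu+1}$, and define the nonincreasing sequence

$$
\lambda_j=\begin{cases}2^{-j},&0\le j<i,\\ \alpha,&i\le j\le f,\\ \alpha(h-j)/u,&f\le j\le h,\\ 0,&j>h.\end{cases}
$$

For $0\le s\le u$ we have

$$\lambda_{i-1}+\lambda_{h-s}-2\alpha=2^{1-i}-\alpha\,\frac{2u-s}{u}\quad\begin{cases}<0&\text{if }s\le\nu,\\>0&\text{if }s>\nu.\end{cases} \tag{13}$$

Let $\kappa_\nu$ be the largest $\kappa$ for which some matrix $Y$, indexed by $\{i\}\cup\{i+3,\dots,i+\nu\}$, satisfies

$$Y\succeq0,\qquad\sum_jy_{jj}^2\le1,\qquad y_{ij}=\kappa\ \ (j>i),\qquad y_{jl}=0\ \ (i<j\le l-3). \tag{14}$$

Then $0<\kappa_\nu\le1$. For $\nu\ge4$ we have $\kappa_\nu<\kappa_{\nu-1}$. Indeed, the last diagonal entry of an optimal $Y$ is positive, so after deleting the last row and column we can scale the matrix up.

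We claim that

$$p(\alpha)=-F(\kappa_\nu),\qquad\text{where }F(\kappa):=\kappa+\sqrt{(i-2)(h-\kappa^2)} . \tag{15}$$

The function $F$ is strictly increasing on $[-\sqrt h,1]$. So (15) gives a layer at $\alpha_{i,\nu}$ whenever $i\ge2$ and $4\le\nu\le f_i-i$. These points are distinct, and their number is

$$\sum_{i\ge2}\max\{0,\lfloor(h-i)/2\rfloor-4\}=h^2/4-O(h).$$

We may take $h=n-O(\sqrt n)$, so the theorem follows from (15).

*Lower bound in (15).* Take a sequence of order $\alpha$, with scales $t$ as in (2). The two auxiliary blocks are bounded. After passing to a subsequence that realizes the lower limit of the objective, we may assume that $z$ and $g$ converge and that the limits

$$\mu_j=\alpha+\lim\frac{\log(x_{jj}+t^{-\alpha})}{\log t}\in[0,1]$$

exist. We show that $\mu_j\le\lambda_j$ for all $j$, using $x_{jl}^2\le x_{jj}x_{ll}$.

By (a), $\mu_j=0$ for $j\ge h$. By (b), $\mu_j\le\max\{\alpha,\mu_{j-1}/2\}$, which settles $j\le f$. For $f<j<h$, constraint (c) gives

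$$\mu_j\le\max\{(\mu_{j-1}+\mu_{j+1})/2,\ \mu_{2j-h}/2\}. \tag{16}$$

For these $j$ we have $2j-h\ge i-1$ and $\lambda_{2j-h}\le2\lambda_j$. If $2j-h\ge i$, the latter holds because $\lambda_l\le\alpha(h-l)/u$ for $i\le l\le h$. If $2j-h=i-1$, then $j=f+1$, and it is (13) with $s=2$.

Suppose that $e=\max_j(\mu_j-\lambda_j)$ is positive, and take the largest $j$ that attains it. Then $f<j<h$. Since $\lambda$ is affine on $[f,h]$, both terms on the right of (16) are smaller than $\lambda_j+e=\mu_j$. This is a contradiction.

It follows that $x_{jl}\to0$ whenever $\lambda_j+\lambda_l<2\alpha$. Using (12) and (13), we deduce that

- $x_{jj}-z_j\to0$ for $i\le j<h$, by (b);
- $g_j\to0$ for $j>i$, by (d);
- $x_{j,j+s}\to0$ for $j>i$ and $3\le s\le f_j-j$, by (e);
- $x_{i,i+s}-g_i\to0$ for $3\le s\le\nu$, by (e).

A limit point of the relevant principal submatrix of $X$ thus satisfies (14) with $\kappa=\lim g_i$. Therefore $\lim\sum_jg_j\le F(\lim g_i)\le F(\kappa_\nu)$.

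*Upper bound in (15).* Take an optimal $Y$ in (14), and extend it by zeros to the indices $i,\dots,f$. Choose $g$ with $g_i=\kappa_\nu$, $g_j=0$ for $j>i$, $\|g\|^2\le h$ and $\sum_jg_j=F(\kappa_\nu)$. Multiply $Y$ and $g$ by $1-\delta$, where $0<\delta<1$. Then add a small multiple of $I$ to $Y$, so that $Y\succ0$ and $\sum_jy_{jj}^2<1$.

Let the block of $X$ on $i,\dots,f$ be $Y$, and put

$$x_{jj}=t^{\lambda_j-\alpha}\quad(j<i),\qquad x_{jj}=t^{\lambda_j-\alpha}(\log t)^{(j-f)^2}\quad(j>f).$$

The remaining entries above the diagonal are zero, except for the following ones.

| Entry | Range | Relation between exponents |
|---|---|---|
| $x_{j-1,h}=x_{jj}$ | $1\le j<i$ | $\lambda_{j-1}=2\lambda_j$ |
| $x_{j-1,j+1}=x_{jj}$ | $f<j<h$ | $\lambda_{j-1}+\lambda_{j+1}=2\lambda_j$ |
| $x_{2j-h,h+1}=x_{jj}-x_{j-1,j+1}$ | $h/2\le j\le f$ | $\lambda_{2j-h}\ge2\lambda_j$ |
| $x_{j-2,h+2}=g_j$ | $2\le j\le i$ | $\lambda_{j-2}>2\alpha$ |
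| $x_{j,j+s}=g_j$ | $2\le j<i,\ 3\le s\le f_j-j$ | $\lambda_j+\lambda_{j+s}>2\alpha$ |
| $x_{i-1,h-s}=-g_i$ | $\nu<s\le f-i$ | $\lambda_{i-1}+\lambda_{h-s}>2\alpha$ |

In the third line, $x_{j-1,j+1}$ is zero or an entry of $Y$, and the relation holds because $2j-h\le\min\{i,j\}-2$. The listed positions are distinct and lie outside the block $Y$.

By the last column, each listed entry satisfies $x_{jl}^2=o(x_{jj}x_{ll})$. In the first three lines, the logarithmic factors supply the decay. Hence $X$, scaled to unit diagonal, has a positive definite limit, and $X\succ0$ for large $t$.

Define $z$ by (b). Then $z_j=0$ for $j<i$, $z_j=y_{jj}$ for $i\le j\le f$, and $z_j\to0$ for $j>f$. So $\|z\|<1$ for large $t$. Constraints (c) and (d) hold by construction. By (12), the entry $x_{j-1,h-s}$ in (e) vanishes unless it appears in the last line of the table. Thus (e) holds by the fifth line if $j<i$, and by (14) and the last line if $j=i$. If $j>i$, all its terms vanish.

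Only (a) is violated, and (3) holds up to powers of $\log t$. Letting $\delta\to0$, we obtain $p(\alpha-)\le-F(\kappa_\nu)$. Since $\alpha$ ranges over an open interval, this proves (15). □

## 5 The Self-Dual Embedding

We can now identify the part of the gap that is visible to the indicator of [7]. Let $B=C$, as in that paper. The normalization (1) is no longer imposed. Given $J\succ0$, the embedding minimizes $(2+\|J\|^2)y_0$ over $X,S\succeq0$ and $x_0,y_0,s_0,z_0\ge0$. With $\tau:=x_0-y_0$, its constraints are

$$
\begin{gathered}
X\in\tau C+y_0J+\mathcal A,\qquad S\in\tau C+y_0J+\mathcal A^\perp,\\
C\bullet(X+S-\tau C-2y_0J)+s_0=y_0,\\
J\bullet(X+S)+x_0+s_0+y_0+z_0=(1+y_0)(2+\|J\|^2).
\end{gathered}
$$

A feasible sequence is *weakly centered* if $y_0\to0$ and $x_0s_0\ge\omega y_0>0$ for a constant $\omega$. We suppress the sequence index.

Three facts from [7] are needed. Every feasible point satisfies $x_0s_0\le(2+\|J\|^2)y_0$ (Lemma 10 there). Suppose that Assumption 1 holds and that there is no *complementary solution*, meaning feasible solutions of (P) and (D) with inner product zero. Then every weakly centered sequence has $x_0+s_0\to0$ (Theorems 4 and 5), and $\theta:=\limsup s_0/\tau$ is finite (Theorem 6).

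**Theorem 6** *Suppose that the pair is feasible and has no complementary solution. For every $J\succ0$ and every weakly centered sequence,*

- *all limit points of $C\bullet X/\tau$ lie in $[p(\frac12-),\,p(\frac12)]$;*
- *$\theta\le\Delta(\frac12)$;*
- *$\theta=0$ if and only if $\Delta(\frac12)=0$.*

**Proof:**

Since $y_0/x_0\le s_0/\omega\to0$, we have $\tau/x_0\to1$. Put $\hat X=X/\tau$, $\hat S=S/\tau$, $\hat s_0=s_0/\tau$ and $t=\tau^{-2}$. Weak centering gives $y_0/\tau=O(s_0)$, and the last constraint bounds $X$ and $S$. Hence

$$\rho(\hat X)=O(\hat s_0\,t^{-1/2}),\qquad1+\|\hat X\|=O(t^{1/2}), \tag{17}$$

and the same holds for $\hat S$. The constraint involving $C\bullet(X+S)$ gives

$$C\bullet\hat X+C\bullet\hat S+\hat s_0\to\|C\|^2 . \tag{18}$$

As $\theta<\infty$, both sequences satisfy (3) with $\alpha=1/2$. Theorem 1 and its dual version yield

$$\liminf C\bullet\hat X\ge\|C\|^2-d(\tfrac12)=p(\tfrac12-),\qquad\liminf C\bullet\hat S\ge\|C\|^2-p(\tfrac12).$$

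Together with (18), this proves the first two claims.

If $\theta=0$, then (17) shows that $\hat X$ and $\hat S$ are of order $1/2$. By (18), $p(\frac12)+d(\frac12)\le\|C\|^2$, so $\Delta(\frac12)=0$. The converse follows from the second claim. □

**Corollary 1** *In the setting of Theorem 6, suppose that $n\le3$ or $m\le2$. Then $\theta=0$ if and only if the duality gap is zero.*

**Proof:**

By Theorem 4, the only possible layer is at $1/2$. By Theorem 2, the gap equals $\Delta(\frac12)$. Now apply Theorem 6. □

Example 9 of [7] has $n=4$ and $m=3$. Both numbers are therefore the smallest possible for a feasible pair with a gap that $\theta$ misses. In that example $p(\frac14)=p^*$, so there is no layer at $1/2$. Hence $\theta$ vanishes for every weakly centered sequence and every $J$.

## 6 Concluding Remarks

The largest number of layers is now known exactly in terms of the number of constraints, and to leading order in terms of the size of the matrices. The term $O(n^{3/2})$ in Theorem 5 comes from the two auxiliary blocks. We do not know the exact value of $L(n)$, nor all pairs $(n,m)$ for which Theorem 3 is tight.

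Feasibility of both problems entered through the normalization (1), which made the four terms in (4) bounded. For weakly infeasible problems the subvalues are still defined, but they may be infinite. The results above do not cover that case.

## References

[1] Borwein, J.M. and Wolkowicz, H., "Regularizing the abstract convex program," *Journal of Mathematical Analysis and Applications* 83 (1981) 495-530.

[2] De Klerk, E., Roos, C. and Terlaky, T., "Infeasible-start semidefinite programming algorithms via self-dual embeddings," *Fields Institute Communications* 18 (1998) 215-236.

[3] Duffin, R.J., "Infinite programs," in: H.W. Kuhn and A.W. Tucker, eds., *Linear Inequalities and Related Systems* (Princeton University Press, 1956), 157-170.

[4] Güler, O. and Ye, Y., "Convergence behavior of interior-point algorithms," *Mathematical Programming* 60 (1993) 215-228.

[5] Halická, M., "Analyticity of the central path at the boundary point in semidefinite programming," *European Journal of Operational Research* 143 (2002) 311-324.

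[6] Kojima, M., Shindoh, S. and Hara, S., "Interior-point methods for the monotone semidefinite linear complementarity problem in symmetric matrices," *SIAM Journal on Optimization* 7 (1997) 86-125.

[7] Luo, Z.-Q., Sturm, J.F. and Zhang, S., "Duality and self-duality for conic convex programming," Report, Econometric Institute, Erasmus University Rotterdam, 1996.

[8] Miller, C., "Expansions of the real field with power functions," *Annals of Pure and Applied Logic* 68 (1994) 79-94.

[9] Pataki, G., "On positive duality gaps in semidefinite programming," arXiv:1812.11796.

[10] Permenter, F., Friberg, H.A. and Andersen, E.D., "Solving conic optimization problems via self-dual embedding and facial reduction: a unified approach," *SIAM Journal on Optimization* 27 (2017) 1257-1282.

[11] Reznick, B., "Forms derived from the arithmetic-geometric inequality," *Mathematische Annalen* 283 (1989) 431-464.

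[12] Ramana, M.V., "An exact duality theory for semidefinite programming and its complexity implications," *Mathematical Programming* 77 (1997) 129-162.

[13] Sremac, S., Woerdeman, H.J. and Wolkowicz, H., "Error bounds and singularity degree in semidefinite programming," arXiv:1908.04357.

[14] Sturm, J.F., "Error bounds for linear matrix inequalities," *SIAM Journal on Optimization* 10 (2000) 1228-1248.

[15] Tsuchiya, T., Lourenço, B.F., Muramatsu, M. and Okuno, T., "A limiting analysis on regularization of singular SDP and its implication to infeasible interior-point algorithms," arXiv:1912.09696.

[16] Tsuchiya, T., Lourenço, B.F., Muramatsu, M. and Okuno, T., "Closing duality gaps of SDPs through perturbation," arXiv:2304.04433.

[17] Wang, J., "Weighted geometric mean, minimum mediated set, and optimal simple second-order cone representation," arXiv:2206.05924.
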